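# Sum-of-Squares Certificates for the p-th Power Lagrangian in Nonconvex Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Sun gave conditions under which a nonconvex program acquires a global saddle point when its objective and constraints are raised to a large power $p$. We ask whether, for polynomial data, the saddle point inequality also becomes a sum-of-squares identity. We prove that it does for all large even $p$, assuming their global conditions, a second-order condition and a growth condition. The lowest-order semidefinite relaxation of the p-th power formulation, with one scalar multiplier per dualized constraint, is then exact. Under the growth condition alone, we characterize when such an identity exists. Under regularity conditions on an associated minimax problem, we also obtain exact certificates for all Lagrangian subproblems in an exponentially wide range of multipliers, whether or not a saddle point exists.

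**Key words:** Polynomial optimization, Saddle point, p-th power formulation, Sum of squares, Semidefinite relaxation

## 1. Introduction

Let $f,g_1,\dots,g_m,h_1,\dots,h_l$ be real polynomials on $\mathbb R^n$, and let $b_1,\dots,b_m>0$. We study the problem

$$\min\quad |f(x)| \tag{1a}$$
$$\text{s. t.}\quad |g_j(x)|\le b_j,\quad j=1,\dots,m, \tag{1b}$$
$$x\in X=\{x\in\mathbb R^n\mid h_k(x)\ge0,\ k=1,\dots,l\}. \tag{1c}$$

The cases $m=0$ and $l=0$ are allowed. We assume that (1) is feasible with optimal value $b_0>0$, and we put $g_0=f$. The absolute values can be dropped in the usual setting, where the $g_j$ are positive on $X$. We keep them so that linear constraints on $X=\mathbb R^n$ are admissible.

For even $p$, the p-th power formulation of (1) has the Lagrangian and dual function

$$L_p(x,\mu)=f(x)^p+\sum_{j=1}^m\mu_j\,[g_j(x)^p-b_j^p],\qquad \varphi_p(\mu)=\inf_{x\in X}L_p(x,\mu). \tag{2}$$

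Local saddle points for large $p$ go back to Li (1995) and Xu (1997). Li and Sun (2001) obtained a global saddle point when the solution is unique and the constraints with zero multipliers satisfy a separation condition. Dolgopolik (2018) developed a general theory of such passages from local to global saddle points.

These results leave a dual method with the task of minimizing $L_p(\cdot,\mu)$ globally. This is a nonconvex polynomial of high degree, so one might expect that closing the duality gap only moves the difficulty into the subproblem. We ask whether the same power also closes the gap between nonnegativity and sums of squares.

Let $\Sigma$ be the cone of sums of squares of polynomials, and define

$$Q_D=\Big\{\sigma_0+\sum_{k=1}^l\sigma_kh_k\ \Big|\ \sigma_0,\dots,\sigma_l\in\Sigma,\ \deg(\sigma_kh_k)\le D\text{ for }k\ge1\Big\},\qquad Q=\bigcup_DQ_D. \tag{3}$$

The constraints (1b) do not enter $Q$, and $Q_D=Q=\Sigma$ when $l=0$. With $\delta=\max_j\deg g_j\ge1$, the lowest-order semidefinite relaxation of the p-th power formulation is

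$$\rho_p=\sup\{\gamma\mid L_p(\cdot,\mu)-\gamma\in Q_{p\delta},\ \mu\ge0\}. \tag{4}$$

Under a growth condition (Assumption 2.1), we prove three results for large even $p$. In each, $D$ is independent of $p$.

1. Under the global conditions of Li and Sun and a second-order condition, their explicit multiplier $\mu_p^*$ satisfies $L_p(\cdot,\mu_p^*)-b_0^p\in Q_D$ (Theorem 3.1).
2. Without uniqueness or second-order assumptions, there is a necessary and sufficient condition for this membership (Theorem 3.2).
3. Under regularity conditions on a minimax problem, $L_p(\cdot,\mu)-\varphi_p(\mu)\in Q_D$ for all $\mu$ whose p-th roots lie in a fixed neighborhood (Theorem 3.3). No saddle point is required.

The closest exact certificates are those of Scheiderer and Marshall (see Marshall, 2008, Chapter 9) and Nie (2014), which give finite convergence of the hierarchy of Lasserre (2001). They attach an unknown multivariate sum of squares to every constraint and require an Archimedean quadratic module. For Archimedean $Q$, their local-global method offers another route to the first result. It does not apply to $Q=\Sigma$, and it does not supply the uniform degree bound in the third result.

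High powers have also been used for approximate certificates. Lasserre and Netzer (2007) showed that adding $\epsilon(1+\sum_i x_i^N)$, with $N$ large and even, turns a polynomial nonnegative on $[-1,1]^n$ into a sum of squares. Klep, Magron and Schötz (2026) made a related perturbation theorem effective. Roebers, Vera and Zuluaga (2021) reduced the multipliers of all constraints except a ball constraint to univariate polynomials. These results need strict positivity or an added $\epsilon$. Here the certified polynomial has zeros, nothing is added to it, and the multipliers of (1b) are numbers. The main tool is Lemma 2.3, which combines tangent minorants at several points without introducing a denominator.

## 2. Sums of High Powers

Throughout, $p,r,N$ are positive even integers. We write $u\preceq u'$ if $u'-u\in\Sigma$. For a polynomial vector or matrix, $\|\cdot\|^2$ is the sum of the squares of its entries.

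A nonnegative univariate polynomial is a sum of squares. Bernoulli's inequality therefore gives, for even integers $0\le a\le a'$ with $a'>0$,

$$t^a-1\preceq\frac a{a'}\,(t^{a'}-1),\qquad\text{and hence}\quad t^a\preceq1+t^{a'}. \tag{5}$$

For a polynomial $u$, a polynomial vector $v$ and a square polynomial matrix $W$, Lagrange's identity gives $\|Wv\|^2\preceq\|W\|^2\|v\|^2$. Expanding $\|uv+Wv/2\|^2$, we obtain

$$u\,v^TWv\succeq-(u^2+\|W\|^2)\,\|v\|^2. \tag{6}$$

Our growth condition concerns an index set $J\subseteq\{0,\dots,m\}$.

**ASSUMPTION 2.1** There exist $C>0$ and $N$ such that $CH_N-\|x\|^2\in Q$, where $H_N=1+\sum_{j\in J}g_j^N$.

This is automatic if $Q$ is Archimedean, that is, if $C-\|x\|^2\in Q$ for some $C$. It implies that $H_2$ has compact sublevel sets on $X$. Part (b) of the next lemma gives a converse, which applies in particular when $l=0$. Its proof is Wörmann's argument (Berr and Wörmann, 2001), in the noncompact form of Marshall (2001).

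**LEMMA 2.1** *(a) Under Assumption 2.1, for every polynomial $u$ there exist $C,N$ with $CH_N-u\in Q$.*

*(b) If $Q$ is closed under multiplication and $H_2$ has compact sublevel sets on $X$, then Assumption 2.1 holds.*

*Proof.* Let $\mathcal B$ be the set of polynomials $u$ with $CH_N-u^2\in Q$ for some $C,N$. We have $H_N\preceq(m+2)H_{N'}$ for $N\le N'$, and $H_N^2\preceq(m+2)H_{2N}$. Also $(u+u')^2\preceq2u^2+2u'^2$ and

$$C^2H_N^2-u^2u'^2=CH_N(CH_N-u^2)+u^2(CH_N-u'^2).$$

Hence $\mathcal B$ is an $\mathbb R$-algebra, and it contains $g_j$ for $j\in J$. Since $u\preceq1+u^2$, every $u\in\mathcal B$ satisfies the conclusion of (a). Under Assumption 2.1 all the coordinates belong to $\mathcal B$, which proves (a). This argument works for any quadratic module.

For (b), the maximum of $\|x\|^2$ on $\{x\in X\mid H_2(x)\le y\}$ is a nondecreasing semialgebraic function of $y$, so it is polynomially bounded. Thus some $H=CH_N$ exceeds $\|x\|^2$ on $X$. The Krivine–Stengle Positivstellensatz gives $\sigma,\sigma'\in Q$ with $\sigma'(H-\|x\|^2)=1+\sigma$. Consequently $(1+\sigma)(H-\|x\|^2)\in Q$.

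The module $Q'=Q+(H-\|x\|^2)Q$ satisfies $(1+\sigma)Q'\subseteq Q$. By (a) applied to $Q'$, there is $H'=C'H_{N'}$ with $H'-\sigma\in Q'$. Therefore

$$H'+H'^2/4-\sigma=(1+\sigma)(H'-\sigma)+(H'/2-\sigma)^2\in Q,$$

and

$$H(1+H'/2)^2-\|x\|^2=(1+\sigma)(H-\|x\|^2)+\sigma\|x\|^2+H(H'+H'^2/4-\sigma)\in Q.$$

Since $H(1+H'/2)^2\in\mathcal B$, Assumption 2.1 follows. ∎

We use the following matrix form of Putinar's theorem, due to Scherer and Hol (2006). A sum-of-squares matrix is one of the form $W^TW$, with $W$ a rectangular polynomial matrix.

**THEOREM 2.1** *Suppose that $u_1,\dots,u_s$ generate an Archimedean quadratic module. Every symmetric polynomial matrix that is positive definite on $\{u_1\ge0,\dots,u_s\ge0\}$ equals $S_0+\sum_iu_iS_i$ for some sum-of-squares matrices $S_i$.*

Call $\bar\theta\in\mathbb R_+^{m+1}$ *admissible* if its support satisfies Assumption 2.1. For such a vector, put

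$$\bar G_j=\bar\theta_jg_j,\qquad\Gamma_N=\sum_{j=0}^m\bar G_j^N,\qquad K(\bar\theta)=\{x\in X\mid|\bar G_j(x)|\le1\text{ for all }j\}.$$

The set $K(\bar\theta)$ is compact. The next lemma is a uniform matrix variant of the perturbation theorem of Lasserre and Netzer (2007).

**LEMMA 2.2** *Let $\bar\theta$ be admissible, and let $\bar S$ be a symmetric polynomial matrix that is positive definite on $K(\bar\theta)$. Given $c>0$ and an integer $d\ge 0$, there exist $N,D$ such that*

$$v^T(\bar S+\Delta)v+\frac1N(c\,\Gamma_N-1)\|v\|^2\in Q_D \tag{7}$$

*whenever the vector $v$ and the matrix $\Delta$ have degree at most $d$ and all coefficients of $\Delta$ lie in $[-1/N,1/N]$.*

*Proof.* The quadratic module generated by the $h_k$ and the $1-\bar G_j^2$ contains every $1-\bar G_j^N$. It is therefore Archimedean by Assumption 2.1. For small $\epsilon>0$, Theorem 2.1 gives

$$\bar S-\epsilon I=\Xi+\sum_j(1-\bar G_j^2)S_j,\qquad\Xi=\Xi_0+\sum_kh_k\Xi_k,$$

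with sum-of-squares matrices $S_j$ and $\Xi_k$.

Let $N$ be divisible by 4. By (5), $1-\bar G_j^2\succeq-(4/N)\bar G_j^{N/2}$. Multiply this by $v^TS_jv\in\Sigma$, and apply (6) with $u=-\sqrt{c/2}\,\bar G_j^{N/2}$ and $W=4\sqrt{2/c}\,S_j$. This gives

$$(1-\bar G_j^2)\,v^TS_jv\succeq-\frac1N\Big(\frac c2\bar G_j^N+\frac{32}c\|S_j\|^2\Big)\|v\|^2.$$

Since $Q_D$ is convex, it suffices to treat $\Delta=V/N$, where $V$ is one of the finitely many matrices whose coefficients up to degree $d$ are all $\pm1$. Put

$$U=1+\sum_V\|V\|^2+\frac{32}c\sum_j\|S_j\|^2,$$

which does not depend on $N$. Applying (6) to $v^TVv$, we get

$$v^T(\bar S+\Delta)v+\frac1N(c\,\Gamma_N-1)\|v\|^2\succeq v^T\Xi v+\frac1N\Big(N\epsilon-1+\frac c2\Gamma_N-U\Big)\|v\|^2. \tag{8}$$

Lemma 2.1 gives $C(1+\Gamma_{N_0})-U\in Q$ for some $C,N_0$. For $N\ge2N_0$,

$$Ct^{N_0}\preceq\frac{C^2}{2c}+\frac c2t^{2N_0}\preceq\frac{C^2}{2c}+\frac c2+\frac c2t^N.$$

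Hence $C'+(c/2)\Gamma_N-U\in Q$ with $C'$ independent of $N$. Fix such an $N$ with $N\epsilon\ge C'+1$. The right side of (8) then lies in $Q_D$ for one $D$ and all $v$ of degree at most $d$. ∎

Let $G_0,\dots,G_m$ be polynomials. Call $\tau\in\mathbb R^{m+1}$ a *p-unit vector* if $\sum_j\tau_j^p=1$. For even $0\le a<p$ and for $r<p$, define

$$T_a(\tau)=\sum_{j=0}^m\tau_j^{p-a}G_j^a,\qquad A_r(\tau)=\frac{T_r(\tau)-1}r.$$

As a function of the $G_j$, the polynomial $pA_r(\tau)$ is a minorant of $\sum_jG_j^p-1$ of degree $r$, tangent at $\tau$. The following inequality combines several of these minorants with polynomial weights. The degree of its error term does not grow with $p$.

**LEMMA 2.3** *Let $\tau^0,\dots,\tau^s$ be p-unit vectors, let $r_0,\dots,r_s\le p/2$, and let $e_0,\dots,e_s\in\Sigma$ have sum $E$. Let $\iota\in\{0,2\}$ satisfy $\iota\equiv p\pmod4$. Then*

$$\sum_jG_j^p-1\ \succeq\ p\sum_ie_iA_{r_i}(\tau^i)-(E-1)\Big(\sum_ie_iT_\iota(\tau^i)-1\Big). \tag{9}$$

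*Proof.* Write $p=2\kappa+\iota$, so that $\kappa$ is positive and even. Put $\chi_j=\sum_ie_i(\tau^i_j)^\kappa$. Both $G_j^\iota(G_j^\kappa-\chi_j)^2$ and

$$E\sum_ie_i(\tau_j^i)^{2\kappa}-\chi_j^2=\sum_{i<i'}e_ie_{i'}\big[(\tau_j^i)^\kappa-(\tau_j^{i'})^\kappa\big]^2$$

belong to $\Sigma$. Multiply the second by $G_j^\iota$, add the first, and sum over $j$. The result is

$$\sum_jG_j^p\succeq\sum_ie_i\big[2T_{\kappa+\iota}(\tau^i)-E\,T_\iota(\tau^i)\big]. \tag{10}$$

For even $0\le a\le a'<p$ with $a'>0$, apply (5) with $t=G_j/\tau_j$ for each $\tau_j\ne0$, multiply by $\tau_j^p$ and sum. This gives $T_a(\tau)-1\preceq(a/a')(T_{a'}(\tau)-1)$. Since $\iota\le r_i\le\kappa+\iota$,

$$2T_{\kappa+\iota}(\tau^i)-T_\iota(\tau^i)\succeq1+[2(\kappa+\iota)-\iota]A_{r_i}(\tau^i)=1+pA_{r_i}(\tau^i).$$

Substitution in (10) proves (9). ∎

The next two propositions concern a sequence of pairs $(p,\theta)$ with $p\to\infty$ and $\theta\to\bar\theta$ in $\mathbb R_+^{m+1}$, where $\bar\theta$ is admissible. We put

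$$G_j=\theta_jg_j,\qquad F=F_{p,\theta}=\sum_{j=0}^mG_j^p,$$

and suppress the sequence index. A sequence of polynomials, or of polynomial matrices of fixed size, is *bounded* if its degrees and coefficients are bounded. Convergence means coefficientwise convergence with bounded degrees.

**PROPOSITION 2.1** *Fix $s,r,D_0$. Suppose that along the sequence we have p-unit vectors $\tau^1,\dots,\tau^s$, bounded $e_1,\dots,e_s\in\Sigma$, a bounded polynomial vector $v$, and bounded polynomial matrices $R,S$ such that*

$$\sum_{i=1}^se_i=1+v^TRv,\qquad\sum_{i=1}^se_iA_r(\tau^i)-v^TSv\in Q_{D_0}. \tag{11}$$

*Suppose that $S\to\bar S$, where $\bar S$ is symmetric and positive definite on $K(\bar\theta)$. Then there exists $D$ such that eventually $F-1-\|v\|^2\in Q_D$.*

*Proof.* Put $e_0=\|v\|^2$ and $\tau_j^0=(m+1)^{-1/p}$ for all $j$. Then $E-1=v^T(R+I)v$. Since $|\tau^i_j|\le1$, the polynomial $B=\sum_{i=0}^se_iT_\iota(\tau^i)-1$ is bounded. Hence

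$$\Delta=S-\bar S-\frac1p\big[B(R+I)+I\big]\to0.$$

Let $d$ bound the degrees of $v$ and $\Delta$, and take $N,D$ from Lemma 2.2 with $c=1/(2m+2)$. We may assume $D\ge D_0$. For large $p$, Lemma 2.3 with $r_0=N$ and $r_1=\dots=r_s=r$ gives

$$\frac{F-1-\|v\|^2}p\succeq\Big[\sum_{i=1}^se_iA_r(\tau^i)-v^TSv\Big]+\Big[v^T(\bar S+\Delta)v+\|v\|^2A_N(\tau^0)\Big].$$

The first bracket lies in $Q_D$ by (11). We have $(\tau_j^0)^{p-N}\ge1/(m+1)$, and eventually $\theta_j^N\ge\bar\theta_j^N/2$. Thus $A_N(\tau^0)\succeq(c\,\Gamma_N-1)/N$, and the second bracket eventually lies in $Q_D$ by (7). ∎

We now derive (11) from optimality conditions. A *stationary pair* at $z\in X$ is a pair $(\lambda,\nu)\in\mathbb R_+^{m+1}\times\mathbb R_+^l$ such that $\lambda\ne0$, $g_j(z)\ne0$ whenever $\lambda_j>0$, $\nu_kh_k(z)=0$ for all $k$, and

$$\nabla\ell(z)=0,\qquad\text{where }\ \ell=\sum_j\lambda_j|g_j|-\sum_k\nu_kh_k.$$

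The pair is *nondegenerate* if $\nabla^2\ell(z)$ is positive definite on the subspace

$$\{y\mid\nabla g_j(z)^Ty=0\text{ if }\lambda_j>0,\ \ \nabla h_k(z)^Ty=0\text{ if }\nu_k>0\}. \tag{12}$$

With a stationary pair we associate the polynomial

$$\bar\Phi=\frac1r\sum_{\lambda_j>0}\lambda_j|g_j(z)|\Big[\Big(\frac{g_j}{g_j(z)}\Big)^r-1\Big]-\sum_k\nu_kh_k(1-rh_k)^2. \tag{13}$$

It vanishes at $z$ together with its gradient, and its Hessian there is

$$\nabla^2\ell+(r-1)\sum_{\lambda_j>0}\frac{\lambda_j}{|g_j|}\nabla g_j\nabla g_j^T+4r\sum_k\nu_k\nabla h_k\nabla h_k^T.$$

If the pair is nondegenerate, this matrix is positive definite for all large $r$, by the Finsler–Debreu lemma.

**PROPOSITION 2.2** *Let $K(\bar\theta)$ consist of $s\ge1$ points $z^1,\dots,z^s$. Suppose that along the sequence we have $x^i\in X$ and $\nu^i\in\mathbb R_+^l$ with $x^i\to z^i$ and*

$$\gamma_i:=F(x^i)^{1/p}\ge1,\qquad\nabla F^{1/p}(x^i)=\sum_k\nu^i_k\nabla h_k(x^i),\qquad\nu_k^ih_k(x^i)=0. \tag{14}$$

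*Put $\tau_j^i=G_j(x^i)/\gamma_i$ and $\lambda_j^i=\theta_j|\tau_j^i|^{p-1}$, and suppose that $(\lambda^i,\nu^i)\to(\bar\lambda^i,\bar\nu^i)$.*

*(a) Each limit is a stationary pair at $z^i$, and $\bar\lambda^i_j=0$ unless $|\bar G_j(z^i)|=1$.*

*(b) If all these pairs are nondegenerate, there exists $D$ such that eventually $F-1\in Q_D$. When $s=1$, we may also require $F-1-\|x-x^1\|^2\in Q_D$.*

*Proof.* From $1\le\gamma_i\le(m+1)^{1/p}\max_j|G_j(x^i)|$ we get $\gamma_i\to1$ and $\tau^i_j\to\bar G_j(z^i)$. For each fixed even $a\ge0$,

$$(\tau_j^i)^{p-a}\to\bar\lambda_j^i|g_j(z^i)|. \tag{15}$$

Indeed, if $|\bar G_j(z^i)|<1$, then both $(\tau_j^i)^{p-a}$ and $\lambda^i_j$ tend to zero. Otherwise $|\tau_j^i|\to1$ and $|g_j(z^i)|=1/\bar\theta_j$, which again gives (15).

Taking $a=0$ shows that $\sum_j\bar\lambda^i_j|g_j(z^i)|=1$, so $\bar\lambda^i\ne0$. Since

$$\nabla F^{1/p}(x^i)=\sum_j(\tau_j^i)^{p-1}\nabla G_j(x^i),$$

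passing to the limit in (14) proves (a).

For (b), fix $r$ so that the polynomial (13) of each limit pair has a positive definite Hessian at $z^i$. Define

$$\Phi_i=A_r(\tau^i)-\frac{\gamma_i^r-1}r-\gamma_i^{r-1}\sum_k\nu_k^ih_k(1-rh_k)^2.$$

Then $A_r(\tau^i)-\Phi_i$ lies in a fixed cone $Q_{D_1}$. By (15), $\Phi_i$ converges to the corresponding polynomial (13).

At $x^i$, the polynomial $A_r(\tau^i)$ has value $(\gamma_i^r-1)/r$ and gradient $\gamma_i^{r-1}\nabla F^{1/p}(x^i)$. By (14), $\Phi_i$ and its gradient vanish there. Thus

$$\Phi_i=(x-x^i)^TM_i(x)(x-x^i),\qquad M_i(x)=\int_0^1(1-t)\,\nabla^2\Phi_i\big(x^i+t(x-x^i)\big)\,dt.$$

The matrices $M_i$ converge, and the limit $\bar M_i$ is positive definite at $z^i$.

Choose $\xi\in\mathbb R^n$ so that the numbers $\xi^Tz^i$ are distinct. Far enough along the sequence we can define

$$\pi_i=\prod_{i'\ne i}\frac{\xi^T(x-x^{i'})}{\xi^T(x^i-x^{i'})},\qquad v_i=\pi_i\cdot(x-x^i),\qquad e_i=\pi_i^4(3-2\pi_i)^2.$$

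All these converge. Lagrange interpolation gives $\sum_i\pi_i=1$. Let $v$ be the vector with blocks $v_1,\dots,v_s$. We verify the two parts of (11).

*The matrix $R$.* If a bounded polynomial $u$ vanishes at every $x^i$, then Taylor expansion of each term of $u=\sum_i\pi_iu$ gives $u=\hat u^Tv$ with $\hat u$ bounded. Now take $u=\sum_ie_i-1$, which vanishes with its gradient at every $x^i$, and write

$$u=\sum_i\pi_i^2u+\Big(1-\sum_i\pi_i^2\Big)u.$$

By second-order Taylor expansion, $\pi_i^2u$ is a quadratic form in $v_i$ with bounded polynomial coefficients. The last term is a product of two bounded polynomials that vanish at every $x^i$. Hence $u=v^TRv$ with $R$ bounded.

*The matrix $S$.* For $i'\ne i$, the polynomial matrix

$$W_{i'i}=\frac{\pi_{i'}}{\xi^T(x-x^i)}\,(x-x^{i'})\,\xi^T$$

satisfies $W_{i'i}v_i=\pi_iv_{i'}$. It vanishes at each of $x^1,\dots,x^s$ other than $x^i$. Let $S$ be block diagonal with blocks

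$$S_i=\pi_i^2(3-2\pi_i)^2M_i+\epsilon\sum_{i'\ne i}\big(\pi_{i'}^2I-W_{i'i}^TW_{i'i}\big).$$

The coefficient of $\epsilon$ in $v^TSv$ is $\sum_{i\ne i'}(\pi_{i'}^2\|v_i\|^2-\pi_i^2\|v_{i'}\|^2)=0$. Thus $v^TSv=\sum_ie_i\Phi_i$, and the second part of (11) holds for some $D_0$.

The limit of $S_i$ equals $\epsilon I$ at $z^{i'}$ for $i'\ne i$, and it equals $\bar M_i(z^i)+O(\epsilon)$ at $z^i$. For a small fixed $\epsilon>0$, the limit of $S$ is therefore positive definite on $K(\bar\theta)$. Proposition 2.1 gives (b), since $v=x-x^1$ when $s=1$. ∎

## 3. Existence of a Sum-of-Squares Certificate

Let $\lambda^*\in\mathbb R_+^{m+1}$ have $\lambda_0^*=1$, and let $J$ be its support. Following Li and Sun (2001), define

$$\mu_{p,j}^*=\lambda_j^*(b_0/b_j)^{p-1},\quad j=1,\dots,m,\qquad K^*=\{x\in X\mid|g_j(x)|\le b_j,\ j\in J\}.$$

With $\beta=\sum_j\lambda_j^*b_j$ and $\alpha_j=\lambda_j^*b_j/\beta$, we have

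$$L_p(\cdot,\mu_p^*)-b_0^p=\beta b_0^{p-1}P_p,\qquad P_p=\sum_{j\in J}\alpha_j(g_j/b_j)^p-1. \tag{16}$$

If $x^*$ solves (1), then $(x^*,\mu^*_p)$ is a saddle point exactly when $P_p\ge0$ on $X$.

**THEOREM 3.1** *Let $x^*$ solve (1), and let $(\lambda^*,\nu^*)$ be a nondegenerate stationary pair at $x^*$ with $|g_j(x^*)|=b_j$ for $j\in J$. Suppose that $J$ satisfies Assumption 2.1 and that $K^*=\{x^*\}$. Then there exist $q,D$ such that*

$$L_p(\cdot,\mu_p^*)-b_0^p-\beta b_0^{p-1}\|x-x^*\|^2\in Q_D \tag{17}$$

*for all even $p\ge q$. In particular, this polynomial is a sum of squares when $l=0$.*

*Proof.* Take $\theta_j=\alpha_j^{1/p}/b_j$. Then $F=P_p+1$, the limit $\bar\theta$ is admissible, and $K(\bar\theta)=K^*$. Condition (14) holds with $x^1=x^*$, $\gamma_1=1$ and $\nu^1=\nu^*/\beta$. Moreover $\lambda^1=\lambda^*/\beta$ for every $p$. Proposition 2.2 and (16) give (17). ∎

**REMARK 3.1** In the notation of Li and Sun, $K^*=F_1(0)\cap U(0)$. Conditions (i) and (ii) of their Theorem 2.2 imply $K^*=\{x^*\}$: by (ii) every point of $K^*$ is feasible, and by (i) it equals $x^*$. Nondegeneracy coincides with their Assumption 2.1(b) if no $h_k$ is active at $x^*$, or if the active $h_k$ are affine and have positive multipliers. In general they require positivity only on a cone, which does not suffice here (Example 5.3).

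The next theorem allows degenerate and nonisolated solutions. Put $u_j=(g_j/b_j)^2-1$ for $j\in J$, and let $\mathfrak a$ be the ideal generated by these polynomials.

**THEOREM 3.2** *Suppose that $J$ satisfies Assumption 2.1. The following are equivalent:*

*(a) $L_p(\cdot,\mu_p^*)-b_0^p\in Q$ for some even $p$;*

*(b) there exist $q,D$ such that $L_p(\cdot,\mu_p^*)-b_0^p\in Q_D$ for all even $p\ge q$;*

*(c) every $u_j$ vanishes on $K^*$, and $P_2\in Q+\mathfrak a^2$.*

*Proof.* The binomial formula gives

$$\frac{P_r}r=\frac{P_2}2+\sum_{j\in J}\alpha_j\psi_r(u_j)u_j^2, \tag{18}$$

where $\psi_r$ is a univariate polynomial with $\psi_r(0)=(r-2)/8$.

Clearly (b) implies (a). If (a) holds, then $P_p\ge0$ on $X$. On $K^*$ we have $(g_j/b_j)^p\le1$ for $j\in J$, and the $\alpha_j$ are positive with sum 1. Hence $u_j=0$ on $K^*$. Formula (18) with $r=p$ gives $P_2\in Q+\mathfrak a^2$.

Suppose that (c) holds. Let $v=(u_j)_{j\in J}$, and write $P_2=\sigma+v^TWv$ with $\sigma\in Q$ and $W$ a symmetric polynomial matrix. By (18),

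$$P_r/r-v^TSv=\sigma/2,\qquad S=W/2+\operatorname{diag}\big(\alpha_j\psi_r(u_j)\big).$$

Since $v=0$ on the compact set $K^*$, we can fix $r$ so that $S$ is positive definite there. Take $\theta_j=\alpha_j^{1/p}/b_j$ and $\tau^1_j=\alpha_j^{1/p}$, so that $F=P_p+1$ and $A_r(\tau^1)=P_r/r$. Proposition 2.1 with $s=1$, $e_1=1$ and $R=0$ gives (b). ∎

In two variables, a saddle point yields a certificate with no second-order condition.

**COROLLARY 3.1** *Let $n=2$ and $l=0$, and let $\sum_{j\in J}g_j^2$ be coercive. If $\mu_r^*$ is a saddle point multiplier of $L_r$ for some even $r$, then $L_p(\cdot,\mu_p^*)-b_0^p$ is a sum of squares for all large even $p$.*

*Proof.* Assumption 2.1 holds by Lemma 2.1(b). Since $P_r\ge0$, the argument above shows that $K^*$ is the real zero set of $\mathfrak a$. Choose $C$ with $C-\|x\|^2>0$ on $K^*$.

Every bivariate polynomial nonnegative on the disk $\|x\|^2\le C$ lies in $\Sigma+(C-\|x\|^2)\Sigma$ (Scheiderer, 2006). This applies to $P_r$. A finitely generated preordering that defines a compact set contains every polynomial strictly positive on that set (Schmüdgen, 1991). Applied to $\Sigma+\mathfrak a^2$, this gives $C-\|x\|^2\in\Sigma+\mathfrak a^2$.

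Hence $P_r\in\Sigma+\mathfrak a^2$. By (18), condition (c) of Theorem 3.2 holds. ∎

A dual method must also solve subproblems at multipliers other than $\mu_p^*$. Call an admissible $\bar\theta$ *regular* if

$$\omega=\min_{x\in X}\ \max_j\ \bar\theta_j|g_j(x)| \tag{19}$$

is positive and the following hold at every minimizer $z$ of (19):

(i) the gradients of the active $h_k$ are linearly independent;

(ii) every stationary pair whose $\lambda$ is supported in $\{j\mid\bar\theta_j|g_j(z)|=\omega\}$ is nondegenerate.

There may be several minimizers with different multipliers. Neither strict complementarity nor independence of the $\nabla g_j(z)$ is required.

**THEOREM 3.3** *Let $\bar\theta$ be regular. There exist $q,D$ and a neighborhood $\Omega$ of $\bar\theta$ in $\mathbb R_+^{m+1}$ such that*

$$F_{p,\theta}-\min_XF_{p,\theta}\in Q_D$$

*for all $\theta\in\Omega$ and all even $p\ge q$. In particular, for these $p$,*

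$$L_p(\cdot,\mu)-\varphi_p(\mu)\in Q_D\quad\text{whenever }(1,\mu_1^{1/p},\dots,\mu_m^{1/p})\in\Omega. \tag{20}$$

*Proof.* By homogeneity we may assume $\omega=1$. The minimizers of (19) then form the compact set $K=K(\bar\theta)$.

Let $z\in K$. The Fritz John conditions for (19) give a pair $(\lambda,\nu)$ supported on the active indices, and $\lambda\ne0$ by (i). By (ii), for large $r$ the polynomial (13) is positive in a punctured neighborhood of $z$. It is nonpositive on $K$. Thus $z$ is isolated in $K$, and $K=\{z^1,\dots,z^s\}$ is finite.

For $\theta$ near $\bar\theta$, the polynomial $F$ has compact sublevel sets on $X$, so its minimum is attained. If the assertion fails, there is a sequence $(p,\theta,D')$ with $p\to\infty$, $\theta\to\bar\theta$, $D'\to\infty$ and

$$F-\min_XF\notin Q_{D'}. \tag{21}$$

Put $\phi=\max_j|\bar G_j|$. Then $F^{1/p}\to\phi$ uniformly on compact sets, and $F^{1/p}\ge(1-o(1))\phi$ everywhere. Hence $(\min_XF)^{1/p}\to1$. After dividing $\theta$ by this number, we may assume $\min_XF=1$.

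Choose disjoint closed balls centered at the $z^i$. Let $x^i$ minimize $F$ on the intersection of $X$ with the $i$-th ball. Uniform convergence gives $x^i\to z^i$, so $x^i$ is eventually a local minimizer of $F^{1/p}$ on $X$. By (i), there are multipliers $\nu^i$ satisfying (14).

We have $0\le\lambda_j^i\le\theta_j$, so the gradients $\nabla F^{1/p}(x^i)$ are bounded. By (i) again, the $\nu^i$ are bounded. Pass to a subsequence along which every $(\lambda^i,\nu^i)$ converges. The limits are nondegenerate by Proposition 2.2(a) and (ii). Proposition 2.2(b) now contradicts (21). ∎

**REMARK 3.2** For $\theta^*=(1,b_0/b_1,\dots,b_0/b_m)$, the minimizers of (19) are exactly the solutions of (1). If $\theta^*$ is admissible, it is regular whenever linear independence of the active gradients, strict complementarity and second-order sufficiency hold at every solution of (1). These are the optimality conditions used by Nie (2014), who showed that they hold generically. When $\theta^*$ is regular, there is $\eta>0$ such that (20) covers all multipliers with

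$$e^{-\eta p}\le\mu_j\,(b_j/b_0)^p\le e^{\eta p},\qquad j=1,\dots,m.$$

We finally apply these results to (4). Let $\varphi_p^*=\sup_{\mu\ge0}\varphi_p(\mu)$, so that $0\le\rho_p\le\varphi_p^*\le b_0^p$. Let $w(y)$ be the optimal value of (1) when $b=(b_1,\dots,b_m)$ is replaced by $y$.

The moment problem dual to (4) minimizes $\Lambda(f^p)$ over linear functionals $\Lambda$ on the polynomials of degree at most $p\delta$. Its constraints are $\Lambda(1)=1$, $\Lambda(g_j^p)\le b_j^p$ for $j\ge1$, and nonnegativity of $\Lambda$ on the members of $Q_{p\delta}$ in its domain.

**COROLLARY 3.2** *(a) If $\{0,\dots,m\}$ satisfies Assumption 2.1, then $\rho_p^{1/p}\to b_0$.*

*(b) Under the hypotheses of Theorem 3.1, for all large even $p$ we have $\rho_p=b_0^p$, and every optimal $\Lambda$ satisfies $\Lambda(x_i)=x_i^*$ for all $i$.*

*(c) Suppose that $\theta^*$ is regular, that $w$ is continuous at $b$, and that every increase of a single component of $b$ strictly decreases $w$. Then $\rho_p=\varphi_p^*$ for all large even $p$.*

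*Proof.* (a) Let $0<\gamma<b_0$ and $\bar\theta=(1/\gamma,1/b_1,\dots,1/b_m)$. Then $K(\bar\theta)$ is empty. Lemma 2.2, with the scalars $\bar S=\Delta=0$, $v=1$ and $c=1/(m+1)$, gives $\Gamma_N-m-1\in Q_D$. By (5), $\Gamma_p-m-1\in Q_D$ for all even $p\ge N$. Multiplying by $\gamma^p$, we get $L_p(\cdot,\mu)-\gamma^p\in Q_D$ with $\mu_j=(\gamma/b_j)^p$. Hence $\rho_p\ge\gamma^p$ for large $p$.

(b) The equality follows from (17) once $p\delta\ge D$. Evaluation at $x^*$ is feasible for the moment problem, so an optimal $\Lambda$ has $\Lambda(f^p)\le b_0^p$. Thus $\Lambda(P_p)\le0$, and (17) gives $\Lambda(\|x-x^*\|^2)\le0$. The claim follows from $[\Lambda(x_i-x_i^*)]^2\le\Lambda((x_i-x_i^*)^2)$.

(c) By continuity of $w$, there are points $x\in X$ satisfying (1b) strictly, with $|f(x)|$ arbitrarily close to $b_0$. In particular, the upper semicontinuous function $\varphi_p$ has compact superlevel sets in $\mathbb R^m_+$. It therefore has a maximizer $\mu_p$.

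For such a point $x$, the inequality $L_p(x,\mu_p)\ge0$ gives $\mu_{p,j}[b_j^p-g_j(x)^p]\le f(x)^p$. Hence $\limsup\mu_{p,j}^{1/p}\le b_0/b_j$.

Next let $t>0$. Choose $x$ with $|f(x)|<b_0$ that is feasible after $b_j$ is increased to $b_j+t$. Then $\varphi_p^*\le f(x)^p+\mu_{p,j}(b_j+t)^p$. By (a), $(\varphi_p^*)^{1/p}\to b_0$, so $\liminf\mu_{p,j}^{1/p}\ge b_0/(b_j+t)$.

Thus $\mu_{p,j}^{1/p}\to b_0/b_j$ for every $j$, and (20) applies to $\mu_p$ for large $p$. ∎

Part (c) includes problems with a duality gap at every power. For instance, let $m=1$, and suppose that the conditions of Remark 3.2 hold and that two solutions have different positive multipliers. A saddle point multiplier would have to serve both solutions, so none exists. The semidefinite program (4) nevertheless computes the Lagrangian dual value exactly for large even $p$.

## 4. Illustrative Example

**EXAMPLE 4.1** Take the data of Example 3.1 of Li and Sun (2001), with their box replaced by $X=\mathbb R^2$:

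$$f=1+(2x_1-3)(2x_2-3),\qquad g_1=2x_1-x_2+2,\qquad g_2=x_2+1,\qquad b=(3,2).$$

Every feasible point has $x_1\le1$ and $x_2\le1$. Hence $b_0=2$ and $x^*=(1,1)$ is the only solution. Here $\lambda^*=(1,1,3)$, $K^*=\{x^*\}$, the subspace (12) is $\{0\}$, and $g_1^2+g_2^2$ is coercive. Theorem 3.1 therefore applies.

Put $t=f/2-1$, $y=g_1/3-1$ and $z=g_2/2-1$. Then $(y,z)$ are affine coordinates centered at $x^*$, and

$$t=6yz+4z^2-\tfrac32y-3z.$$

For $p=2$, the lowest-order part of $L_2(\cdot,\mu_2^*)-4$ is the indefinite form $15y^2+84yz+80z^2$, so $\mu_2^*$ is not a saddle point multiplier. For $p=4$ we have $\mu_4^*=(8/27,3)$, and expansion gives

$$\begin{aligned}
L_4(x,\mu_4^*)-16={}&16(t^2+2t)^2+2(4t-y)^2+24(y^2+2y+2z)^2\\
&+\tfrac{16}3(3z^2+6z+2y)^2+\tfrac23(y+12z)^2+160z^2.
\end{aligned}$$

These six squares prove the saddle point inequality on the whole plane and show that $\rho_4=16$.

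## 5. Final Remarks

The following examples mark the limits of the results. All have $m=0$, so the saddle point inequality holds trivially for every $p$. The first shows that Assumption 2.1 cannot be replaced by compactness of the sublevel sets near the optimal value.

**EXAMPLE 5.1** On $X=\mathbb R^3$, let

$$\zeta=x_1^2+x_3x_2^2,\qquad f=1+(x_3-2)^2+(\zeta+1)^2.$$

We have $f\ge5$ when $x_3\le0$, and $\zeta\ge0$ when $x_3>0$. Thus $b_0=2$, and the unique solution is $(0,0,2)$. The Hessian there is $\operatorname{diag}(4,8,2)$, and $\{f\le3\}$ is compact.

Suppose that $f^p-\gamma=\sum_iu_i^2$. Each $u_i$ is then bounded on every level set of $(\zeta,x_3)$. For $x_3<0$ and $\zeta>0$, this level set is the hyperbola $y_+y_-=\zeta$, where $y_\pm=x_1\pm\sqrt{-x_3}\,x_2$. On it, $u_i$ is a bounded Laurent polynomial in $y_+$, and hence is constant. Therefore $u_i(x)=u_i(\pm\sqrt\zeta,0,x_3)$ on an open set, which shows that $u_i$ is a polynomial in $\zeta$ and $x_3$.

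Since $\zeta$ and $x_3$ are algebraically independent, we may substitute $\zeta=-1$ and $x_3=2$ in the identity. This gives $\gamma\le1$. Hence $\rho_p^{1/p}=1<b_0$ for every even $p$.

**EXAMPLE 5.2** Let $M$ be a positive definite ternary sextic form that is not a sum of squares, such as the Motzkin form plus a small multiple of $\|x\|^6$. Take $f=1+M$ on $\mathbb R^3$. The lowest-order form of $f^p-1$ is $pM$, so $f^p-1\notin\Sigma$ for every $p$. Thus nondegeneracy cannot be omitted from Theorem 3.1, and Corollary 3.1 fails in three variables.

For $\epsilon>0$, the objective $f+\epsilon\|x\|^2$ satisfies the hypotheses of Theorem 3.1. The cone of sums of squares of a fixed degree is closed, so the least even power giving a certificate tends to infinity as $\epsilon\to0$.

**EXAMPLE 5.3** Let $f=1+x_1^2+3x_1x_2+x_2^2$, and describe $X=[0,1]^2$ by $x_i\ge0$ and $1-x_i\ge0$. The Hessian at the solution $0$ is positive on every nonzero vector of the tangent cone. Suppose that

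$$f^p-1=\sigma_0+\sum_i\sigma_ix_i+\sum_i\sigma_i'(1-x_i)$$

with sums of squares $\sigma_0,\sigma_i,\sigma_i'$. Comparing constant and linear terms shows that all of them vanish at $0$. The quadratic part of the right side is then positive semidefinite, whereas that of the left side is indefinite. So the tangent cone cannot replace the subspace (12).

Our proofs give no explicit value of the threshold $q$, and the size of (4) grows with $p$. By Example 5.2, $q$ cannot be bounded in terms of the dimension, the degrees and the least power giving a saddle point. A bound that also accounts for the conditioning of the solutions remains to be found.
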